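# A Short Perceptron Proof for Gradient Descent with Large and Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang, Wu, Lin and Bartlett (2025) concerns gradient descent (GD) on data separable with margin $\gamma$, with risk-adaptive stepsizes of arbitrary scale $\eta$. It asserts that the averaged iterate has risk at most $\exp(-\gamma^2\eta/4)$ after $1/\gamma^2$ steps, under both the exponential and the logistic loss.

For the exponential loss, we prove the theorem in full, with a better exponent, from three elementary inequalities. The proof needs no transformed objective, comparator, or auxiliary lemma.

For the logistic loss, we show that the theorem is *false as stated*: 32 points in the plane refute it. Our argument gives two corrected versions, both for the best iterate. One keeps the stepsizes and has burn-in $n/\gamma^2$, where $n$ is the sample size. The other renormalizes the stepsizes and recovers the claimed bound.

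## 1 Introduction

Consider gradient descent started at the origin,

$$
w_0=0,\qquad w_{k+1}=w_k-\eta_k\nabla L(w_k),\quad k\ge 0. \tag{GD}
$$

When the stepsizes are large, the risk $L(w_k)$ can go up, and a convergence proof must track some other quantity. For separable classification, Zhang et al. (2025) track the distance to a carefully chosen comparator. We show that the norm of the iterate is enough, as it is in Novikoff's (1962) analysis of the Perceptron.

### 1.1 Our results

Given examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, write $z_i:=y_ix_i$ and

$$
L(w):=\frac1n\sum_{i=1}^n\ell(z_i^\top w).
$$

The two losses of interest are $\ell_{\exp}(s)=e^{-s}$ and $\ell_{\log}(s)=\ln(1+e^{-s})$.

**Assumption 1.1 (Linear separability).** For some $\gamma>0$ and some unit vector $w^*$, all examples satisfy $\|z_i\|\le1$ and $z_i^\top w^*\ge\gamma$.

For a scale $\eta>0$, the adaptive stepsizes are

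$$
\eta_k:=\eta\cdot(-\ell^{-1})'\big(L(w_k)\big)=
\begin{cases}
\eta/L(w_k), & \ell=\ell_{\exp},\\[2pt]
\eta/\big(1-e^{-L(w_k)}\big), & \ell=\ell_{\log}.
\end{cases} \tag{1}
$$

Let $\bar w_t:=\frac1{t+1}\sum_{k=0}^t w_k$. Theorem 2.1 of Zhang et al. (2025) asserts that under Assumption 1.1, for both losses, all $t\ge1$ and all $\eta>0$,

$$
L(\bar w_t)\le\exp\left(-\frac{(\gamma^2(t+1))^2-1}{4\gamma^2(t+1)}\,\eta\right), \tag{2}
$$

and consequently that $L(\bar w_t)\le\exp(-\gamma^2\eta/4)$ once $t\ge1/\gamma^2$.

**A short proof for the exponential loss.** We prove (2) for the same algorithm, the same averaged iterate, and the whole range of $t$ and $\eta$. Our exponent is never worse, and is asymptotically twice as large (Theorem 2.1).

**A counterexample for the logistic loss.** We do not prove the logistic half of (2), because it is false. With stepsizes (1) and $\gamma=1/2$, GD can misclassify a point for $\lfloor n/8\rfloor$ steps, with a risk that tends to infinity with $\eta$ (Theorem 3.1).

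**Corrections and general losses.** Without its last step, our proof applies to every differentiable convex loss with negative derivative (Theorem 4.1). This yields the two logistic guarantees in Table 1.

*Table 1. Burn-in steps that guarantee a risk of $\exp(-\Theta(\eta))$. Here $G(w):=\frac1n\sum_i|\ell'(z_i^\top w)|$, which equals $L(w)$ for the exponential loss.*

| loss | stepsizes | output | burn-in | result |
|---|---|---|---|---|
| exponential | (1) | average | $1/\gamma^2$ suffices | Theorem 2.1 |
| logistic | (1) | average or best | $\Omega(n)$ is necessary | Theorem 3.1 |
| logistic | (1) | best | $n/\gamma^2$ suffices | Corollary 4.2 |
| logistic | $\eta/G(w_k)$ | best | $1/\gamma^2$ suffices | Corollary 4.2 |

### 1.2 Related works

**Large and adaptive stepsizes.** The stepsizes (1) go back to Nacson et al. (2019) and Ji and Telgarsky (2021). The latter also write the exponential-loss update as a convex combination of the examples, as we do. The only earlier argument for (2) that we know is that of Zhang et al. (2025), which builds on the split comparator of Wu et al. (2024). Our statements about that paper refer to its arXiv version. A journal version appeared in 2026, and we have not examined its full text.

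**Perceptron.** Bounding the norm of the iterate from both sides is the idea of Novikoff (1962). It has been applied to large-stepsize GD by Tyurin (2025), Bao et al. (2025), and Musat and Boumal (2026). The closest counterpart of our inequality (4) is Lemma 3.1 of Musat and Boumal. They treat constant stepsizes and bound the cross term by an entropy. What we add is the observation that, after normalization, this cross term bounds the risk directly, which is all that (2) requires.

**Imbalanced data.** Tyurin (2025, Section 5) showed that the batch Perceptron needs $\Omega(n)$ steps on a dataset with one frequent and one rare point. Our counterexample adapts his construction to the stepsizes (1) at finite $\eta$. The logistic stepsize $\eta/G(w_k)$ is his *Normalized LR+GD*, for which he bounded the time needed to find a separator.

## 2 The Exponential Loss

### 2.1 Convergence of the averaged iterate

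**Theorem 2.1 (Exponential loss).** *Suppose Assumption 1.1 holds, and run (GD) with $\ell=\ell_{\exp}$ and stepsizes (1). For all $t\ge1$ and $\eta>0$,*

$$
L(\bar w_t)\le\exp\left(-\frac{\gamma^2(t+1)-1}{2}\,\eta\right).
$$

*In particular, $L(\bar w_t)\le\exp(-\gamma^2\eta/2)$ whenever $t\ge1/\gamma^2$.*

This implies (2) for every $t$, because $a:=\gamma^2(t+1)$ satisfies

$$
\frac{a-1}{2}-\frac{a^2-1}{4a}=\frac{(a-1)^2}{4a}\ge0.
$$

The coefficient of $t$ is optimal: the single example $z_1=\gamma w^*$ gives $L(\bar w_t)=\exp(-\gamma^2\eta t/2)$.

### 2.2 Comparison with the prior proof

Zhang et al. (2025) pass to the objective $\phi=-\ell^{-1}\circ L$ and establish that it is Lipschitz and convex (their Lemmas A.1 and A.3). They then derive a regret bound against a comparator $u_1+u_2$. The vector $u_2$ is designed to cancel the squared gradient (their Lemma A.2), and $u_1$ is tuned to the horizon.

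For the exponential loss, the two properties of $\phi$ are standard, so the substance of that proof lies in the comparator. The proof below has no comparator, no cancellation lemma, and no parameter to choose. It expands a square, takes a tangent line, and applies Hölder's inequality.

### 2.3 Proof of Theorem 2.1

*Proof.* Let $T:=t+1$, and define

$$
g_k:=\frac{\sum_i\ell'(z_i^\top w_k)\,z_i}{\sum_i\ell'(z_i^\top w_k)},\qquad \mu_k:=g_k^\top w_k. \tag{3}
$$

Since $\ell'=-\ell$, the update is $w_{k+1}=w_k+\eta g_k$. As a convex combination of the $z_i$, the vector $g_k$ satisfies $\|g_k\|\le1$ and $g_k^\top w^*\ge\gamma$. Hence $w_T^\top w^*\ge\eta\gamma T$, and

$$
(\eta\gamma T)^2\le\|w_T\|^2=\sum_{k=0}^t\big(2\eta\mu_k+\eta^2\|g_k\|^2\big)\le2\eta\sum_{k=0}^t\mu_k+\eta^2T. \tag{4}
$$

The convex function $\ell$ lies above its tangents, so

$$
\ell(\mu_k)\ge\frac1n\sum_{i=1}^n\Big[\ell(z_i^\top w_k)+\ell'(z_i^\top w_k)\,(\mu_k-z_i^\top w_k)\Big]=L(w_k), \tag{5}
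$$

where the linear terms sum to zero by (3). Applying Hölder's inequality, then (5), then (4), we obtain

$$
L(\bar w_t)=\frac1n\sum_{i=1}^n\prod_{k=0}^t e^{-z_i^\top w_k/T}
\le\prod_{k=0}^tL(w_k)^{1/T}
\le\exp\Big(-\frac1T\sum_{k=0}^t\mu_k\Big)
\le\exp\Big(-\frac{\gamma^2T-1}{2}\,\eta\Big).\qquad\blacksquare
$$

## 3 A Lower Bound for the Logistic Loss

Under the logistic loss, $|\ell'|\le1$, and the stepsize (1) is at most $2\eta$ whenever the risk is at least $1$. One badly misclassified example then contributes only $O(\eta/n)$ to each step. The next theorem turns this into a counterexample.

**Theorem 3.1 (Failure of (2) for the logistic loss).** *Let $t\ge1$, $n\ge8t$ and $\eta\ge4n$. The dataset*

$$
z_1=\dots=z_{n-1}=\Big(\tfrac12,\tfrac{\sqrt3}2\Big),\qquad z_n=\Big(\tfrac12,-\tfrac{\sqrt3}2\Big)
$$

*satisfies Assumption 1.1 with $\gamma=1/2$ and $w^*=(1,0)$. Run (GD) on it with $\ell=\ell_{\log}$ and stepsizes (1). Then $w_1,\dots,w_t$ and $\bar w_t$ all misclassify the last example, and*

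$$
\min_{1\le k\le t}L(w_k)\ge\frac{\eta}{4n},\qquad L(\bar w_t)\ge\frac{\eta}{8n}.
$$

For instance, take $t=4=1/\gamma^2$, $n=32$ and $\eta=128$. Then $L(\bar w_4)\ge1/2$, whereas (2) claims $L(\bar w_4)\le e^{-14.4}$.

*Proof.* Let $r_k:=z_n^\top w_k$. Note that $\|z_n\|=1$ and $z_n^\top z_i=-1/2$ for $i<n$. We show by induction that

$$
r_k\le-\frac\eta2+\frac{2k\eta}{n}\le-\frac\eta4,\qquad1\le k\le t. \tag{6}
$$

The second inequality follows from $n\ge8t$.

Since $L(0)=\ln2$ and $\ell'(0)=-1/2$, we have $\eta_0=2\eta$ and $w_1=\frac\eta n\sum_iz_i$. Thus $r_1=-\frac\eta2+\frac{3\eta}{2n}$, which gives the base case.

Suppose (6) holds at $k$. As $\ell(s)\ge\max\{0,-s\}$, we have $L(w_k)\ge\eta/(4n)\ge1$, and so $\eta_k\le\eta/(1-e^{-1})\le2\eta$. Therefore

$$
r_{k+1}-r_k=\frac{\eta_k}{n}\Big(|\ell'(r_k)|-\frac{n-1}{2}\,|\ell'(z_1^\top w_k)|\Big)\le\frac{2\eta}{n}.
$$

This proves (6) and the bound on $L(w_k)$. Finally, $r_0=0$ gives $z_n^\top\bar w_t\le-\frac{t}{t+1}\cdot\frac\eta4\le-\frac\eta8$, so $L(\bar w_t)\ge\eta/(8n)$. $\blacksquare$

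**The gap in the prior proof.** Lemma A.3 of Zhang et al. (2025) takes the convexity of $\phi$ from Ji and Telgarsky (2021). Those authors apply $\ell^{-1}$ to the *sum* of the losses, while $\phi$ applies it to their *mean*. For the exponential loss the two functions differ by a constant, but for the logistic loss convexity is lost. Indeed, with $z_1=(1,0)$ and $z_2=(0,1)$,

$$
\phi(2u,-2u)=\ln(2\cosh u-1).
$$

The second derivative in $u$ is $(4-2\cosh u)/(2\cosh u-1)^2$, which is negative when $\cosh u>2$.

## 4 Extensions

Section 2.3 used the exponential loss only to identify the step length and to pass to the averaged iterate. We now remove both uses, and then return to the logistic loss.

### 4.1 General loss functions

Recall that $G(w)=\frac1n\sum_i|\ell'(z_i^\top w)|$.

**Theorem 4.1 (General losses).** *Suppose Assumption 1.1 holds, and let $\ell$ be convex and differentiable with $\ell'<0$. Run (GD) with any stepsizes such that $\rho\eta\le\eta_kG(w_k)\le\eta$ for all $k$, where $\eta>0$ and $0<\rho\le1$. For all $t\ge1$,*

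$$
\min_{0\le k\le t}L(w_k)\le\ell\left(\frac{\rho\gamma^2(t+1)-1}{2}\,\eta\right).
$$

*Proof.* With $g_k$ and $\mu_k$ as in (3), the update is $w_{k+1}=w_k+\alpha_kg_k$, where $\alpha_k:=\eta_kG(w_k)\in[\rho\eta,\eta]$. Let $A:=\sum_{k=0}^t\alpha_k$, and let $\mu_j$ be the largest of $\mu_0,\dots,\mu_t$. As in (4),

$$
(\gamma A)^2\le\|w_{t+1}\|^2\le\sum_{k=0}^t\big(2\alpha_k\mu_k+\alpha_k^2\big)\le A\,(2\mu_j+\eta).
$$

Since $A\ge\rho\eta(t+1)$, it follows that $\mu_j\ge\eta(\rho\gamma^2(t+1)-1)/2$. Inequality (5) used only convexity, so $L(w_j)\le\ell(\mu_j)$. The claim follows because $\ell$ is decreasing. $\blacksquare$

### 4.2 Corrected guarantees for the logistic loss

**Corollary 4.2 (Logistic loss).** *Suppose Assumption 1.1 holds, and run (GD) with $\ell=\ell_{\log}$. For all $t\ge1$ and $\eta>0$,*

$$
\min_{0\le k\le t}L(w_k)\le\exp\left(-\frac{\rho\gamma^2(t+1)-1}{2}\,\eta\right),
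$$

*where $\rho=1$ for the stepsizes $\eta_k=\eta/G(w_k)$, and $\rho=1/n$ for the stepsizes (1).*

*Proof.* Since $\ell_{\log}\le\ell_{\exp}$, it suffices to check the stepsize condition of Theorem 4.1. For the first choice it is immediate.

For the second, let $h(v):=1-e^{-v}$ and $v_i:=\ell(z_i^\top w_k)$. Then $\eta_k=\eta/h(L(w_k))$ and $G(w_k)=\frac1n\sum_ih(v_i)$. The function $h$ is nonnegative, increasing and concave on $[0,\infty)$, so

$$
\tfrac1n\,h(L(w_k))\le\tfrac1n\,h\big(\max_iv_i\big)\le G(w_k)\le h(L(w_k)).
$$

Hence $\eta/n\le\eta_kG(w_k)\le\eta$. $\blacksquare$

With the stepsizes $\eta/G(w_k)$, the best iterate therefore meets the bound in (2). With the stepsizes (1), it has risk at most $\exp(-\gamma^2\eta/(2n))$ once $t\ge n/\gamma^2$. Theorem 3.1 shows that a burn-in linear in $n$ cannot be avoided there.

Renormalizing the stepsizes does not by itself restore (2) for the averaged iterate.

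**Proposition 4.3 (Averaging still fails).** *For the logistic loss with stepsizes $\eta/G(w_k)$, there is a dataset satisfying Assumption 1.1 with $\gamma^2=1/3$ on which $L(\bar w_2)\to\infty$ as $\eta\to\infty$. For this $\gamma$ and $t=2$, the right-hand side of (2) equals $1$.*

*Proof.* Take $N^2$ copies of $p$, $N$ copies of $q$, and one copy of $r$, where

$$
p=(1,0,0),\qquad q=\tfrac1{91}(-9,90,10),\qquad r=\tfrac17(-2,3,6).
$$

Each is a unit vector whose coordinates sum to $1$, so $w^*=(1,1,1)/\sqrt3$ gives $\gamma^2=1/3$. In the notation of (3), $\bar w_2=\eta(2g_0+g_1)/3$.

The vector $g_0$ is the mean of the data. It does not depend on $\eta$, and it tends to $p$ as $N\to\infty$. So for large $N$, we have $p^\top g_0>0$, $q^\top g_0<0$ and $r^\top g_0<0$. Since $w_1=\eta g_0$, for such $N$ we get $g_1\to(Nq+r)/(N+1)$ as $\eta\to\infty$. Consequently,

$$
\lim_{N\to\infty}\lim_{\eta\to\infty}r^\top(2g_0+g_1)=r^\top(2p+q)=-\frac{16}{637}<0.
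$$

Fix $N$ large enough that the inner limit is negative. Then $r^\top\bar w_2\to-\infty$ as $\eta\to\infty$, and so $L(\bar w_2)\to\infty$. $\blacksquare$

## 5 Conclusion

Under the exponential loss, GD with adaptive stepsizes is a Perceptron that updates along a weighted mean of the examples. Novikoff's argument makes the corresponding weighted margin large on average, and a tangent line converts that margin into a risk bound. This proves and sharpens the exponential-loss theorem of Zhang et al. (2025). The logistic version is false as stated, but its bound holds for the best iterate once the gradient is normalized by the mean absolute loss derivative.
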